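# A Short Proof of the Sparse Recovery Theorem on Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the recovery of elements of rank at most $s$ in a Euclidean Jordan algebra, equipped with its trace inner product, by nuclear norm minimization. Kong, Sun, Tao and Xiu showed that $s$-goodness, the null space property (NSP) and two conditions on G-numbers are equivalent, and that they hold when the restricted isometry constants satisfy $\delta_{3s}+\sqrt2\,\delta_{4s}<1$. We give a short proof of this theorem, under the weaker isometry assumption $\delta_{2s}<1/\sqrt2$. The proof needs no rank inequality, eigenvalue perturbation theorem, description of the subdifferential or decomposition of a tail into sparse pieces. Stable recovery bounds follow from the same estimates.

**Keywords:** Euclidean Jordan algebra, nuclear norm minimization, restricted isometry property, null space property, $s$-goodness

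## 1 Introduction

*Sparse recovery on Euclidean Jordan algebra* (SREJA) asks for a low-rank element of a Euclidean Jordan algebra $\mathcal V$, given its image under a linear map $\mathcal A:\mathcal V\to\mathbb R^m$. Sparse vectors and low-rank symmetric matrices are the basic examples. The problem and its convex relaxation are

$$\min\ \operatorname{rank}(x)\quad\text{s.t.}\quad \mathcal Ax=b,\tag{1}$$

$$\min\ \|x\|_*\quad\text{s.t.}\quad \mathcal Ax=b.\tag{2}$$

For vectors, the relaxation has been studied through the restricted isometry property (RIP) of Candès and Tao [4], the null space property, and the G-numbers $\gamma_s,\hat\gamma_s$ of Juditsky and Nemirovski [10]. Recht, Fazel and Parrilo [17] treated matrices and proposed the Jordan-algebraic setting. Kong, Sun, Tao and Xiu [12, Theorems 3.3, 3.4, 3.8 and 3.10] then obtained

$$\delta_{3s}+\sqrt2\,\delta_{4s}<1\ \Longrightarrow\ \text{NSP}\iff\hat\gamma_s(\mathcal A)<\tfrac12\iff\gamma_s(\mathcal A)<1\iff\mathcal A\text{ is }s\text{-good}.\tag{3}$$

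Their proof uses rank inequalities derived from inertia theorems, a block decomposition of the error, the subdifferential of the nuclear norm, and a relation between the G-numbers whose proof is referred to the vector and matrix cases [10, 13]. It also quotes from [1] the Lidskii–Mirsky inequality

$$\|\lambda(w)-\lambda(h)\|_1\le\|w-h\|_*\tag{4}$$

for ordered eigenvalue vectors.

The shortest earlier route known to us comes from the matrix case. Oymak and Hassibi [15] characterized recovery by NSP. Oymak, Mohan, Fazel and Hassibi [16] combined the singular value form of (4) with restriction to the singular vectors of the error, which reduces RIP statements to vectors. This method remains in use; see [19]. The vector problem is then settled by writing the tail as a convex combination of sparse vectors, as in Cai and Zhang [3] and Xu and Xu [18]. This route still depends on (4), which is obtained from Weyl's monotonicity principle [8] or from the variational analysis of spectral functions [2, 14]. It also leaves the G-numbers to a separate argument.

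We prove (3) in three steps.

1. In place of (4), we show directly that one function is Lipschitz, by differentiating $\|z-\tau e\|_*+\|z+\tau e\|_*-\|z\|_*$ along a segment. Integration along a segment is a classical approach to Lidskii's theorem [11, 14]. For this function it needs only Hölder's inequality, and no derivatives of individual eigenvalues.

2. We deduce NSP from $\delta_{2s}<1/\sqrt2$ by one application of RIP. For vectors and matrices this constant is due to Cai and Zhang [3]. The closest argument is that of [18], which estimates the head and tail terms separately. We estimate them together, using the operator norm form of RIP (see [7, Chapter 6]). A one-line scalar inequality, which is a dual form of the convex decomposition, replaces its inductive construction. The quadratic identity of [3] is not needed.

3. We obtain the dual vector required by $\gamma_s$ from one Hahn–Banach extension. The principle that sharp minima admit strict dual certificates appears in [5], and it is noted in [9] that the matrix NSP gives a sharp minimum. Our version also gives the exact values of both G-numbers under NSP.

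Section 2 contains the background and the first step. Section 3 treats the three recovery conditions in turn and ends with the main result, Theorem 3.6. Section 4 derives error bounds, and Section 5 makes some final remarks.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

Throughout, $\mathcal V$ is a Euclidean Jordan algebra of rank $r$ with product $\circ$ and identity $e$. We use the inner product $\langle x,z\rangle=\operatorname{tr}(x\circ z)$ and its norm $\|\cdot\|_{\mathcal V}$. This is the normalization of [12], where $\|z\|_{\mathcal V}=\|\lambda(z)\|_2$. The inner product satisfies $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$.

A *Jordan frame* is a family of primitive idempotents $c_i$ with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_i c_i=e$. It has $r$ members and is orthonormal. We take two facts from [6, Theorem III.1.2, Propositions III.1.3 and IV.1.1].

**(J1)** Every $z\in\mathcal V$ can be written as $\sum_{i=1}^r\lambda_ic_i$ in some Jordan frame. The eigenvalues $\lambda_i$, with their multiplicities, are determined by $z$.

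**(J2)** For an idempotent $c$, the self-adjoint map $z\mapsto c\circ z$ is positive semidefinite. Its kernel $V(c,0)$ is a subalgebra with identity $e-c$.

By (J2), any idempotents $c,d$ satisfy

$$\langle c,d\rangle=\langle c\circ d,d\rangle\ge0,\quad\text{with equality if and only if } c\circ d=0.\tag{5}$$

Let $c=c_1+\dots+c_s$ be a sum of members of a Jordan frame. Then any Jordan frame of $V(c,0)$ completes $c_1,\dots,c_s$ to a Jordan frame of $\mathcal V$. Indeed, by (5) its members annihilate $c_1,\dots,c_s$. If one of them were a sum of two nonzero idempotents of $\mathcal V$, then (5) would place both in $V(c,0)$, contradicting primitivity there.

### 2.2 Rank and nuclear norm

For $z=\sum_i\lambda_ic_i$, the *rank* of $z$ is the number of nonzero $\lambda_i$. We put

$$\|z\|_*=\sum_i|\lambda_i|,\qquad \|z\|_\infty=\max_i|\lambda_i|,\qquad \operatorname{sgn}z=\sum_i\operatorname{sgn}(\lambda_i)c_i,$$

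where $\operatorname{sgn}0=0$. The element $\operatorname{sgn}z$ is a polynomial in $z$, so it does not depend on the frame.

Fix an integer $1\le s\le r$. We often order the decomposition as

$$z=\sum_{i=1}^r\xi_i\sigma_i(z)c_i,\qquad \xi_i\in\{-1,1\},\quad\sigma_1(z)\ge\dots\ge\sigma_r(z)\ge0.\tag{6}$$

Having chosen such a decomposition, we set

$$z^s=\sum_{i\le s}\xi_i\sigma_i(z)c_i,\qquad x_z=\sum_{i\le s}\xi_ic_i,\qquad D(z)=\sum_{i\le s}\sigma_i(z)-\sum_{i>s}\sigma_i(z).$$

We call any element of the form $\sum_{i\le s}\pm c_i$ an *$s$-sign element*. Note that $D(z)=2\|z^s\|_*-\|z\|_*$, and that $D(z)=\|z\|_*$ if $\operatorname{rank}(z)\le s$.

The next two lemmas are standard. We include their proofs.

**Lemma 2.1** *Let $\|a\|_\infty\le1$.*

*(i) For all $z\in\mathcal V$, we have $|\langle a,z\rangle|\le\|z\|_*$.*

*(ii) If $c$ belongs to a Jordan frame and $\langle a,c\rangle=\xi\in\{-1,1\}$, then $a\circ c=\xi c$.*

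**Proof.** Write $a=\sum_ja_jd_j$ as in (J1). The numbers $\langle d_j,c\rangle$ are nonnegative and sum to $1$, so $\langle a,c\rangle$ is a convex combination of the $a_j$. Thus $|\langle a,c\rangle|\le1$, and expanding $z$ in its frame gives (i). In (ii), each $j$ satisfies $a_j=\xi$ or $\langle d_j,c\rangle=0$. Hence (5) gives $a\circ c=\xi\sum_jd_j\circ c=\xi c$. $\square$

Since $\langle\operatorname{sgn}z,z\rangle=\|z\|_*$, part (i) shows that $\|\cdot\|_*$ is a norm and that $\operatorname{sgn}z$ is a subgradient of it at $z$.

**Lemma 2.2** *Let $q_i\ge0$ and $0\le p_i\le\alpha$ for $i$ in a finite set $I$, with $\sum_ip_i\le s\alpha$. Then $\sum_ip_iq_i\le\alpha\sum_{i\in T}q_i$ for some $T\subseteq I$ with $|T|\le s$.*

**Proof.** If $|I|\le s$, take $T=I$. Otherwise let $T$ index the $s$ largest $q_i$, and let $t$ be the smallest of these. Then

$$\sum_ip_iq_i\le t\sum_ip_i+\alpha\sum_{i\in T}(q_i-t)\le\alpha\sum_{i\in T}q_i.\qquad\square$$

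As a consequence, every $s$-sign element $x$ and every $h\in\mathcal V$ satisfy Ky Fan's inequality

$$|\langle x,h\rangle|\le\|h^s\|_*.\tag{7}$$

To see this, write $h=\sum_j\lambda_jd_j$ and apply Lemma 2.2 with $q_j=|\lambda_j|$, $p_j=|\langle x,d_j\rangle|$ and $\alpha=1$. Lemma 2.1(i) gives $p_j\le1$ and, for suitable signs, $\sum_jp_j=\langle\sum_j\pm d_j,x\rangle\le s$.

The following statement is the only consequence of (4) that we need. We prove it without (4).

**Theorem 2.3** *For all $w,h\in\mathcal V$, we have $D(w)-D(h)\le\|w-h\|_*$.*

**Proof.** Put $\tau=\sigma_s(h)$ and

$$F(z):=\|z-\tau e\|_*+\|z+\tau e\|_*-\|z\|_*=\sum_{i=1}^r\max\{\sigma_i(z),\,2\tau-\sigma_i(z)\}.$$

The equality holds because $|\lambda-\tau|+|\lambda+\tau|=2\max\{|\lambda|,\tau\}$. Taking the first entry of each maximum for $i\le s$ and the second for $i>s$ gives $F(z)\ge D(z)+2(r-s)\tau$, with equality at $z=h$. Therefore

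$$D(w)-D(h)\le F(w)-F(h).$$

For any $a,d\in\mathcal V$, the function $t\mapsto\|a+td\|_*$ is convex and Lipschitz. It is thus the integral of its derivative, which equals the subgradient $\langle\operatorname{sgn}(a+td),d\rangle$ wherever it exists. With $z_t=h+t(w-h)$, we obtain

$$F(w)-F(h)=\int_0^1\big\langle\operatorname{sgn}(z_t-\tau e)+\operatorname{sgn}(z_t+\tau e)-\operatorname{sgn}z_t,\ w-h\big\rangle\,dt.$$

In a frame of $z_t$, the first argument has coefficients $\operatorname{sgn}(\lambda-\tau)+\operatorname{sgn}(\lambda+\tau)-\operatorname{sgn}\lambda$. These lie in $[-1,1]$, because $\operatorname{sgn}(\lambda-\tau)\le\operatorname{sgn}\lambda\le\operatorname{sgn}(\lambda+\tau)$. By Lemma 2.1(i), the integrand is at most $\|w-h\|_*$. $\square$

## 3 Recovery Conditions

Let $\mathcal A:\mathcal V\to\mathbb R^m$ be linear, with adjoint $\mathcal A^*$ and null space $\mathcal N$. The norm $\|\cdot\|$ on $\mathbb R^m$ is Euclidean.

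The map $\mathcal A$ *satisfies NSP* (of order $s$) if $\|h^s\|_*<\|h-h^s\|_*$ for every nonzero $h\in\mathcal N$. This agrees with [12], since the $s$ largest absolute eigenvalues form the worst index set. Define

$$\kappa:=\max\{\|h^s\|_*:\ h\in\mathcal N,\ \|h\|_*\le1\}.$$

The maximum is attained because $D$ is continuous by Theorem 2.3. Hence NSP is equivalent to $\kappa<1/2$.

### 3.1 Restricted isometry property

Consider the symmetric bilinear form

$$B(x,z):=\langle x,z\rangle-\langle\mathcal Ax,\mathcal Az\rangle.$$

The *restricted isometry constant* $\delta_k$ is the least $\delta$ such that $|B(z,z)|\le\delta\|z\|_{\mathcal V}^2$ whenever $\operatorname{rank}(z)\le k$.

**Lemma 3.1** *Let $h\in\mathcal V$, $u=h^s$ and $\alpha=\max\{\|u\|_*,\|h-u\|_*\}/s$. Then*

$$B(u,h)\le\delta_{2s}\|u\|_{\mathcal V}\sqrt{\|u\|_{\mathcal V}^2+s\alpha^2}.$$

**Proof.** Write $h$ as in (6). The numbers $\sigma_i(h)$ with $i>s$ are at most $\alpha$, and their sum is at most $s\alpha$. Lemma 2.2 gives $T\subseteq\{s+1,\dots,r\}$ with $|T|\le s$ such that

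$$B(u,h-u)\le\sum_{i>s}\sigma_i(h)|B(u,c_i)|\le\alpha\sum_{i\in T}|B(u,c_i)|=B(u,v),$$

where $v=\alpha\sum_{i\in T}\pm c_i$ with suitable signs. Every element of the span of $\{c_i:i\le s\text{ or }i\in T\}$ has rank at most $2s$. On this span the symmetric form $B$ therefore has operator norm at most $\delta_{2s}$, and so

$$B(u,h)\le B(u,u+v)\le\delta_{2s}\|u\|_{\mathcal V}\|u+v\|_{\mathcal V}.$$

Finally, $\|u+v\|_{\mathcal V}^2\le\|u\|_{\mathcal V}^2+s\alpha^2$. $\square$

**Theorem 3.2** *If $\delta_{2s}<1/\sqrt2$, then $\mathcal A$ satisfies NSP.*

**Proof.** Suppose that a nonzero $h\in\mathcal N$ violates NSP. In Lemma 3.1 we then have $u\ne0$, $B(u,h)=\|u\|_{\mathcal V}^2$ and $s\alpha^2=\|u\|_*^2/s\le\|u\|_{\mathcal V}^2$. The lemma gives $1\le\sqrt2\,\delta_{2s}$, a contradiction. $\square$

### 3.2 Null space property

We say that $w$ is *recovered* if it is the unique solution of (2) with $b=\mathcal Aw$. The map $\mathcal A$ is *$s$-good* if every element of rank at most $s$ is recovered.

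**Theorem 3.3** *If $\mathcal A$ satisfies NSP, then*

$$\|w+h\|_*\ge\|w\|_*+(1-2\kappa)\|h\|_*\qquad(\operatorname{rank}(w)\le s,\ h\in\mathcal N),\tag{8}$$

*and hence $\mathcal A$ is $s$-good. Conversely, if every element of rank exactly $s$ is recovered, then $\mathcal A$ satisfies NSP.*

**Proof.** We have $D(w)=\|w\|_*$ and $D(-h)\le(2\kappa-1)\|h\|_*$, so (8) follows from Theorem 2.3.

For the converse, let $0\ne h\in\mathcal N$. The element $w=h^s+x_h$ has rank exactly $s$, and $\mathcal A(w-h)=\mathcal Aw$. Therefore

$$s+\|h^s\|_*=\|w\|_*<\|w-h\|_*=s+\|h-h^s\|_*.\qquad\square$$

### 3.3 S-goodness property

We recall the G-numbers of [12, Definition 3.6].

**Definition 3.4** *A vector $y\in\mathbb R^m$ is aligned with an $s$-sign element $x=\sum_{i\le s}\xi_ic_i$ if $c_1,\dots,c_s$ can be completed to a Jordan frame in which $\mathcal A^*y=\sum_{i=1}^r\mu_ic_i$.*

*(i) $\gamma_s(\mathcal A)$ is the infimum of all $\gamma\ge0$ such that every $s$-sign element has an aligned $y$ with $\mu_i=\xi_i$ for $i\le s$ and $|\mu_i|\le\gamma$ for $i>s$.*

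*(ii) $\hat\gamma_s(\mathcal A)$ is the infimum of all $\gamma\ge0$ such that every $s$-sign element $x$ has an aligned $y$ with $\|\mathcal A^*y-x\|_\infty\le\gamma$.*

*The infimum of the empty set is $+\infty$.*

**Theorem 3.5** *The conditions $\kappa<1/2$, $\gamma_s(\mathcal A)<1$ and $\hat\gamma_s(\mathcal A)<1/2$ are equivalent. When they hold,*

$$\hat\gamma_s(\mathcal A)=\kappa,\qquad\gamma_s(\mathcal A)=\frac{\kappa}{1-\kappa}.$$

**Proof.** We prove three inequalities, which together give all the assertions. The first two are obtained as in [10, 13].

*Step 1: $\kappa\le\hat\gamma_s$.* For any $h\in\mathcal V$ and $y\in\mathbb R^m$, Lemma 2.1(i) gives

$$\|h^s\|_*=\langle x_h,h\rangle\le\|x_h-\mathcal A^*y\|_\infty\|h\|_*+\langle y,\mathcal Ah\rangle.\tag{9}$$

For $h\in\mathcal N$, taking the infimum over $y$ yields $\|h^s\|_*\le\hat\gamma_s\|h\|_*$.

*Step 2: $\hat\gamma_s\le\gamma_s/(1+\gamma_s)$ if $\gamma_s<\infty$.* Let $x$, $y$ and $\gamma$ be as in Definition 3.4(i). Then $y'=y/(1+\gamma)$ is aligned with $x$, and $\|\mathcal A^*y'-x\|_\infty\le\gamma/(1+\gamma)$.

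*Step 3: $\gamma_s\le\kappa/(1-\kappa)$ if $\kappa<1/2$.* Let $x=\sum_{i\le s}\xi_ic_i$ be an $s$-sign element. By NSP, $x\notin\mathcal N$. Take any $\theta>0$ with $\theta\kappa\le1-2\kappa$, and define a linear functional on $\mathbb Rx\oplus\mathcal N$ by

$$\ell(tx+h):=ts-\theta\langle x,h\rangle.$$

By (7) and (8),

$$\ell(tx+h)\le\|tx\|_*+\theta\kappa\|h\|_*\le\|tx+h\|_*.$$

The Hahn–Banach theorem extends $\ell$ to a functional $\langle a,\cdot\rangle\le\|\cdot\|_*$ on $\mathcal V$. Testing it on the members of a frame of $a$ and their negatives gives $\|a\|_\infty\le1$.

We have $\sum_{i\le s}\xi_i\langle a,c_i\rangle=\ell(x)=s$, and each term is at most $1$. Thus $\langle a,c_i\rangle=\xi_i$ for $i\le s$, and Lemma 2.1(ii) gives $a\circ c_i=\xi_ic_i$. Consequently $a-x\in V(c_1+\dots+c_s,0)$. Applying (J1) in this subalgebra completes $c_1,\dots,c_s$ to a Jordan frame with

$$a=x+\sum_{i>s}a_ic_i,\qquad|a_i|\le1.$$

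By the definition of $\ell$, the element $a+\theta x$ is orthogonal to $\mathcal N$, so it lies in the range of $\mathcal A^*$. Choose $y$ with

$$\mathcal A^*y=\frac{a+\theta x}{1+\theta}=x+\sum_{i>s}\frac{a_i}{1+\theta}\,c_i.$$

This shows $\gamma_s\le1/(1+\theta)$. Take $\theta=(1-2\kappa)/\kappa$ if $\kappa>0$, and let $\theta\to\infty$ if $\kappa=0$. $\square$

Step 1 does not use alignment. The theorem therefore also holds if alignment is dropped from the definition of $\hat\gamma_s$, as it is in [13].

### 3.4 S-goodness, NSP and RIP

We can now state the main theorem of [12], with a weaker RIP assumption.

**Theorem 3.6** *Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$ with the trace inner product, let $\mathcal A:\mathcal V\to\mathbb R^m$ be linear, and let $1\le s\le r$ be an integer. The following are equivalent:*

*(i) $\mathcal A$ is $s$-good;*

*(ii) every element of rank exactly $s$ is recovered;*

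*(iii) $\mathcal A$ satisfies NSP of order $s$;*

*(iv) $\gamma_s(\mathcal A)<1$;*

*(v) $\hat\gamma_s(\mathcal A)<1/2$.*

*These conditions hold if $\delta_{2s}<1/\sqrt2$, and in particular if $\delta_{3s}+\sqrt2\,\delta_{4s}<1$ or $\delta_{4s}<\sqrt2-1$. When they hold, every $w$ of rank at most $s$ is the unique solution of both (1) and (2) with $b=\mathcal Aw$.*

**Proof.** The equivalences follow from Theorems 3.3 and 3.5. The RIP assertions follow from Theorem 3.2 and $\delta_{2s}\le\delta_{4s}$. Finally, suppose $\mathcal Az=\mathcal Aw$ and $\operatorname{rank}(z)\le\operatorname{rank}(w)\le s$. By (i), each of $z$ and $w$ is the unique solution of the same problem (2), so $z=w$. $\square$

## 4 Exact and Stable Recovery

The same estimates give the error bounds of [12, Section 4]. Let $w,x\in\mathcal V$ satisfy $\|x\|_*\le\|w\|_*+\upsilon$ with $\upsilon\ge0$, and put $h=w-x$. Theorem 2.3 gives $D(w)-D(h)\le\|w\|_*+\upsilon$, that is,

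$$\|h-h^s\|_*\le\|h^s\|_*+2\|w-w^s\|_*+\upsilon.\tag{10}$$

**Theorem 4.1** *Suppose $\delta:=\delta_{2s}<1/\sqrt2$ and $\|\mathcal Aw-b\|\le\varepsilon$. If $x$ minimizes $\|x\|_*$ subject to $\|\mathcal Ax-b\|\le\varepsilon$, then*

$$\|x-w\|_{\mathcal V}\le\frac{2\sqrt{2(1+\delta)}\,\varepsilon+2\|w-w^s\|_*/\sqrt s}{1-\sqrt2\,\delta}.$$

*In particular, $x=w$ if $\varepsilon=0$ and $\operatorname{rank}(w)\le s$.*

**Proof.** Take $u$ and $\alpha$ as in Lemma 3.1, and put

$$M=\sqrt{\|u\|_{\mathcal V}^2+s\alpha^2},\qquad\eta=2\|w-w^s\|_*/\sqrt s.$$

Since $\sum_{i>s}\sigma_i(h)^2\le s\alpha^2$, we have $\|h\|_{\mathcal V}\le M$. By (10) with $\upsilon=0$, we have $\sqrt s\,\alpha\le\|u\|_{\mathcal V}+\eta$, so $M\le\sqrt2\,\|u\|_{\mathcal V}+\eta$. Lemma 3.1 and $\|\mathcal Ah\|\le2\varepsilon$ give $\|u\|_{\mathcal V}\le\delta M+2\varepsilon\sqrt{1+\delta}$. Substituting this into the bound for $M$ proves the claim. $\square$

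For $\beta\in[0,\infty]$, define $\hat\gamma_s(\mathcal A,\beta)$ by adding the constraint $\|y\|\le\beta$ to Definition 3.4(ii).

**Theorem 4.2** *If $\hat\gamma:=\hat\gamma_s(\mathcal A,\beta)<1/2$ and $\|x\|_*\le\|w\|_*+\upsilon$, then, with the convention $\infty\cdot0=0$,*

$$\|x-w\|_*\le\frac{2\beta\|\mathcal A(x-w)\|+2\|w-w^s\|_*+\upsilon}{1-2\hat\gamma}.$$

**Proof.** Inequality (9) gives $\|h^s\|_*\le\hat\gamma\|h\|_*+\beta\|\mathcal Ah\|$. Inequality (10) gives $\|h\|_*\le2\|h^s\|_*+2\|w-w^s\|_*+\upsilon$. Substitute the first bound into the second. $\square$

The last proof works for any norm on $\mathbb R^m$, provided $y$ is measured in the dual norm.

## 5 Concluding remarks

The Jordan structure enters the proof only through (J1), (J2) and the basic properties of the trace form. No classification is used, so direct sums and the exceptional algebra need no separate treatment. Lemma 3.1 and Theorem 3.2 are independent of Theorem 2.3. For $\mathcal V=\mathbb R^n$ they give, with Lemma 2.2, a short proof of Cai and Zhang's result that $\delta_{2s}<1/\sqrt2$ implies NSP. By [3, Theorem 2.2], no larger constant is valid for all $s$, even for vectors.

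## References

[1] M. Baes, Spectral Functions and Smoothing Techniques on Jordan Algebras, PhD thesis, Université Catholique de Louvain (2006)

[2] H.T. Bùi, M.N. Bùi and C. Clason, Variational analysis in spectral decomposition systems, arXiv:2510.11433 (2025)

[3] T.T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory, 60, 122-132 (2014); arXiv:1306.1154

[4] E.J. Candès and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory, 51, 4203-4215 (2005)

[5] J. Fadili, T.T.A. Nghia and T.T.T. Tran, Sharp, strong and unique minimizers for low complexity robust recovery, arXiv:2111.05444 (2021)

[6] J. Faraut and A. Korányi, Analysis on Symmetric Cones, Oxford University Press (1994)

[7] S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser (2013)

[8] S.R. Garcia, J. Mashreghi, M. Ptak and W.T. Ross, Unitarily invariant norms, arXiv:2609.02837 (2026)

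[9] J. He, C. Kan and W. Song, On solution uniqueness and robust recovery for sparse regularization with a gauge: from dual point of view, arXiv:2312.11168 (2023)

[10] A. Juditsky and A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization, Math. Program., 127, 57-88 (2011)

[11] T. Kato, Perturbation Theory for Linear Operators, Springer (1966)

[12] L. Kong, J. Sun, J. Tao and N. Xiu, Sparse recovery on Euclidean Jordan algebras, Linear Algebra Appl., 465, 65-87 (2015). Statements and numbering refer to the preprint.

[13] L. Kong, L. Tunçel and N. Xiu, Sufficient conditions for low-rank matrix recovery, translated from sparse signal recovery, arXiv:1106.3276 (2011)

[14] A.S. Lewis, Lidskii's theorem via nonsmooth analysis, SIAM J. Matrix Anal. Appl., 21, 379-381 (1999)

[15] S. Oymak and B. Hassibi, New null space results and recovery thresholds for matrix rank minimization, arXiv:1011.6326 (2010)

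[16] S. Oymak, K. Mohan, M. Fazel and B. Hassibi, A simplified approach to recovery conditions for low rank matrices, arXiv:1103.1178 (2011)

[17] B. Recht, M. Fazel and P.A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Review, 52, 471-501 (2010)

[18] G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals, arXiv:1305.6021 (2013)

[19] R.Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018 (2026)
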